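\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\bad}{\operatorname{bad}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}

\title[Exceptions to the Null Space Property]{Small coherence leaves few exceptions to the Null Space Property: the sharp exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A matrix $X\in\R^{n\times p}$ with unit columns has the weak Null Space Property of Chr\'etien and Ho if $\|h_T\|_2\le C\|h_{T^c}\|_1/\sqrt s$ on its kernel for most supports $T$ of size $s$. We ask how many exceptional supports there can be when only the coherence $\mu$ is known. For every $p\ge\mu^{-8}$, however large, we show that the largest possible proportion is $p^{-\Theta(C^2/(s\mu^2))}$. This holds from $s\asymp C/\mu$, where exceptions first appear, up to $C^2/\mu^2$ divided by logarithms of $1/\mu$. For the $\ell_1$ form of the property, which governs Basis Pursuit, the answer is $p^{-\Theta(1/\mu)}$ throughout the range $1/\mu\le s\le c/(\mu^2\log(1/\mu))$. No condition such as $\mu\lesssim1/\log p$ and no bound on $\|X\|$ is needed. The proof rests on a moment inequality for scalar products of columns.
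\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}
Basis Pursuit estimates a sparse vector $\beta\in\R^p$ from $y=X\beta$ by solving
\begin{equation}\label{bp}
\min_{b\in\R^p}\ \|b\|_1\quad\text{subject to}\quad Xb=y .
\end{equation}
It recovers all vectors supported on a set $T$ when no vector of $\Ker(X)$ has too much of its mass on $T$. One quantitative form of this Null Space Property (NSP) is
\begin{equation}\label{nsp2}
\|h_T\|_2\le C\,\|h_{T^c}\|_1/\sqrt s\qquad\text{for all }h\in\Ker(X),\qquad s=|T|.
\end{equation}

\begin{center}
\emph{Throughout, the columns of $X\in\R^{n\times p}$ have unit norm, and $|\langle X_i,X_j\rangle|\le\mu\le\frac1{16}$ for $i\ne j$.}
\end{center}

The coherence bound $\mu$ is easy to check, but it guarantees \eqref{nsp2} for every support only when $s\lesssim1/\mu$. Chr\'etien and Ho \cite{CH} therefore proposed to require \eqref{nsp2} only for a proportion $\pi$ of the supports. Their theorem gives $\pi=1-1944\,p^{-\alpha}$ under hypotheses that include $\mu\le1/(4(1+\alpha)\log p)$.

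A factor $\log p$ also appears in the classical recovery guarantees for random supports \cite{Tropp,CP}. For a fixed coherence, these guarantees get worse as columns are added, and they say nothing once $\log p$ is much larger than $1/\mu$. Yet a small constant coherence allows exponentially many columns, as in matrices built from error-correcting codes. This suggests a question about the parameter $\pi$.

\begin{center}
\emph{Given $p$, $\mu$ and $s$, how large can the proportion of supports violating the NSP be?}
\end{center}

\subsection{Goal of the paper}
We determine this proportion, up to absolute constants in the exponent, for all $p\ge\mu^{-8}$ and for sparsities almost up to $\mu^{-2}$. It is $p^{-\Theta(C^2/(s\mu^2))}$ for \eqref{nsp2}, and $p^{-\Theta(1/\mu)}$ for exact recovery by \eqref{bp}. Thus $\log p$ multiplies the rate of decay and does not restrict the sparsity at all. In both cases the order of the exponent is that of the simplest obstruction, a single regular simplex among the columns.

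The proof has two parts. First, the scalar product of a typical column with the others is much smaller than $\mu$ once a suitable average of many columns has been subtracted, and such averages are almost invisible to kernel vectors. Second, we impose the large entries of a kernel vector one at a time. Each new index either uses up part of a bounded potential, or belongs to a list of $2\sqrt p$ indices determined by the previous steps. A random support rarely contains many indices of the second kind.

\subsection{Additional notation}
Logarithms are natural, and $c,K$ denote positive absolute constants that may change from line to line. We put
\[
\lambda=1/\mu,\qquad \tau=1/\log\log\lambda\le1,\qquad \Lambda=\log\lambda\,\log\log\lambda .
\]
We write $[p]=\{1,\dots,p\}$ and $(\delta_x)_{x\in[p]}$ for the canonical basis of $\R^p$. Probability measures on $[p]$ are identified with vectors. Relative entropy is denoted by $D(\cdot\|\cdot)$ and mutual information by $\cI(\cdot\,;\cdot)$. All random variables take finitely many values, and $\|Y\|_{L^r}=(\E|Y|^r)^{1/r}$. Finally,
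\[
\overline W=\lambda X^tX,\qquad W=\overline W-\lambda I,\qquad W(\xi,\zeta)=\xi^tW\zeta,\qquad W[\xi]=W(\xi,\xi),
\]
and similarly for $\overline W(\xi,\zeta)$. The entries of $W$ lie in $[-1,1]$, and $W[\xi]\ge-\lambda\|\xi\|_2^2$.

\section{Background}

\subsection{Weak NSP and exceptional supports}
Besides \eqref{nsp2} we consider the $\ell_1$ form
\begin{equation}\label{nsp1}
\|h_T\|_1\le\tfrac12\|h_{T^c}\|_1\qquad\text{for all }h\in\Ker(X).
\end{equation}

\begin{defi}
Among the subsets $T\subset[p]$ of size $s$, let $\bad_2(X,s,C)$ be the proportion that violate \eqref{nsp2}, and let $\bad_1(X,s)$ be the proportion that violate \eqref{nsp1}.
\end{defi}

The property weak-NSP$(s,C,\pi)$ of \cite{CH} says that $\bad_2(X,s,C)\le1-\pi$. By Cauchy--Schwarz, $\bad_1(X,s)\le\bad_2(X,s,\frac12)$. Also, $\bad_1(X,s)$ is nondecreasing in $s$.

We recall the standard consequence of \eqref{nsp1}; see \cite{CDD}. If $\hat\beta$ solves \eqref{bp} and $h=\hat\beta-\beta$, then $\|h_{T^c}\|_1\le\|h_T\|_1+2\|\beta_{T^c}\|_1$, and hence $\|\hat\beta-\beta\|_1\le6\|\beta_{T^c}\|_1$. In particular every vector supported on $T$ is recovered, whatever its signs.

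\subsection{The elementary coherence bound}
Every $h\in\Ker(X)$ satisfies
\begin{equation}\label{ker}
Wh=-\lambda h,\qquad\text{and therefore}\qquad\|h\|_\infty\le\mu\|h\|_1 .
\end{equation}
This is the argument behind the uniform results of \cite{DE,GN}. For $C\le1$ it gives $\bad_2(X,s,C)=0$ whenever $s\le C/(2\mu)$. Our question therefore concerns larger $s$.

\subsection{On the relationship between the coherence and random supports}
The theorem of \cite{CH} is derived from the conditioning estimate of \cite{CD}. It assumes
\[
\mu\le\frac1{4(1+\alpha)\log p},\qquad s\le\frac{p}{16(1+\alpha)e^2\|X\|^2\log p},
\]
together with $\mu\lesssim s^{-5/2}$ for a bounded constant $C$. The first assumption keeps the exceptional proportion $1944\,p^{-\alpha}$ above $e^{-1/(4\mu)}$.

Tropp \cite{Tropp} proved that a vector with random phases on a well-conditioned support is recovered except with probability $2p\exp(-c/(s\mu^2))$. Cand\`es and Plan \cite{CP} treat random supports with random signs when $\mu\lesssim1/\log p$ and $s\lesssim p/(\|X\|^2\log p)$; see also \cite{BMW,RS}. Since \cite{CP} uses $\|X\|$, it can apply beyond $s=\mu^{-2}$, which coherence alone cannot do. Recently, Chen, Zhang, Ji, Dong and Liu proved \eqref{nsp1} on random supports of linear size for randomly subsampled bounded unitary matrices \cite{Chen1}. They also obtained the Gaussian phase transition for a class of deterministic matrices \cite{Chen2}. Both of these works take $p$ proportional to $n$.

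\subsection{On the relationship between the coherence and the dimension}
Alon \cite{Alon} proved that, for $\mu\ge p^{-1/2}$,
\begin{equation}\label{alon}
n\ge\frac{c\log p}{\mu^2\log(1/\mu)} .
\end{equation}
So the dimension grows with $\log p$ at the rate needed for stable recovery at sparsity $\mu^{-2}/\log(1/\mu)$. We do not use \eqref{alon}, but we use the tensor powers on which it and the Welch bounds \cite{Welch} are based.

\section{Main results: the proportion of exceptional supports}

\begin{theo}\label{main}
There is an absolute constant $c>0$ such that the following holds whenever $\mu\le c$ and $p\ge\mu^{-8}$.
\begin{enumerate}
\item[(i)] If $0<C\le1$ and $s\le cC^2/(\mu^2\Lambda)$, then
\[
\bad_2(X,s,C)\le p^{-C^2/(64s\mu^2)} .
\]
\item[(ii)] If $s\le c/(\mu^2\log(1/\mu))$, then
\[
\bad_1(X,s)\le p^{-1/(32\mu)} .
\]
\end{enumerate}
\end{theo}

We deduce this from an estimate that holds for much larger random sets.

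\begin{theo}\label{master}
Let $p\ge\mu^{-8}$, $s\le p^{1/4}$ and $\alpha\ge0$. Let $T$ be a uniformly random subset of $[p]$ of size $s$. With probability at least $1-p^{-\alpha}$, every $h\in\Ker(X)$ satisfies
\begin{align}
\|h_T\|_2&\le\mu\sqrt{K\Lambda+8\alpha}\ \|h\|_1,\label{m2}\\
\|h_T\|_1&\le\mu\big(K\sqrt{s\log\lambda}+K\Lambda+8\alpha\big)\|h\|_1.\label{m1}
\end{align}
\end{theo}

\begin{proof}
We work on the event of Lemma \ref{succ}. Let $h\ne0$ be in the kernel and put $g=\lambda h/\|h\|_1$, so that $\|g\|_\infty\le1$ by \eqref{ker}. The lemma gives $S\subset T$ with $|S|\le8\alpha$ and
\[
\sum_{x\in T\setminus S}\min(g_x^2,\tau|g_x|)\le K\log\lambda .
\]
The set $S$ contributes at most $8\alpha$ to each of $\|g_T\|_2^2$ and $\|g_T\|_1$. Since $\tau g_x^2\le\min(g_x^2,\tau|g_x|)$, we get \eqref{m2}. In $T\setminus S$, the entries with $|g_x|>\tau$ have $\ell_1$ norm at most $K\Lambda$, and the others have squared $\ell_2$ norm at most $K\log\lambda$. Cauchy--Schwarz gives \eqref{m1}.
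\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In both parts $s\le\mu^{-2}\le p^{1/4}$.

For (i), take $\alpha=C^2/(64s\mu^2)$. If $c$ is small then $K\Lambda\le8\alpha$, and \eqref{m2} gives $\|h_T\|_2\le C\|h\|_1/(2\sqrt s)$. Hence $\|h_T\|_1\le\frac12\|h\|_1$, so $\|h\|_1\le2\|h_{T^c}\|_1$ and \eqref{nsp2} follows.

For (ii), take $\alpha=1/(32\mu)$. The factor in \eqref{m1} is at most $K\sqrt c+K\mu\Lambda+\frac14$. This is at most $\frac13$ if $c$ is small, which gives \eqref{nsp1}.
\end{proof}

The freedom to take $s=\lfloor p^{1/4}\rfloor$ in Theorem \ref{master} yields large sets of columns with no exception at all.

\begin{coro}
Let $p\ge\mu^{-8}$, $0<C\le1$ and $s\le cC^2/(\mu^2\Lambda)$. With probability at least $1-p^{-\Lambda}$, a uniformly random set $J\subset[p]$ of size $\lfloor p^{1/4}\rfloor$ is such that every $T\subset J$ of size $s$ satisfies \eqref{nsp2}. In particular $X_J$ has the ordinary NSP of order $s$ with constant $C$.
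\end{coro}

\begin{proof}
By \eqref{m2} with $\alpha=\Lambda$, we have $\|h_T\|_2\le\|h_J\|_2\le C\|h\|_1/(2\sqrt s)$. We conclude as in part (i) above.
\end{proof}

The next theorem shows that both exponents in Theorem \ref{main} have the right order, and it limits the possible range of $s$.

\begin{theo}\label{sharp}
Let $\mu\le1/16$.
\begin{enumerate}
\item[(i)] For every $p\ge\mu^{-8}$ there is a matrix with $p$ columns and coherence at most $\mu$ such that
\begin{align*}
\bad_2(X,s,C)&\ge p^{-3C^2/(s\mu^2)}&&\text{if }0<C\le1\text{ and }3C/\mu\le s\le C^2/\mu^2,\\
\bad_1(X,s)&\ge p^{-1/\mu}&&\text{if }s\ge1/\mu .
\end{align*}
The second bound also holds for the proportion of supports on which Basis Pursuit fails to recover some vector uniquely.
\item[(ii)] For some $p\ge\mu^{-8}$ there is a matrix of coherence at most $\mu$ with $\bad_1(X,s)\ge1-e^{-1/\mu^2}$ for all $s\ge512/(\mu^2\log(1/\mu))$.
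\item[(iii)] For every $p\ge\mu^{-8}$ there is a matrix of coherence at most $\mu$ with $\bad_1(X,s)\ge1-p^{-1/\mu^2}$ for all $s\ge50/\mu^2$.
\end{enumerate}
\end{theo}

\begin{proof}
(i) Let $q=\lceil\lambda\rceil+1\le\frac98\lambda$. Take the $q$ vertices of a regular simplex, whose scalar products are $-1/(q-1)$, and add $p-q$ orthonormal vectors orthogonal to them. The indicator $h$ of the simplex lies in the kernel. For $m\le\min(s,q)$, a random support contains $m$ prescribed vertices with probability at least $p^{-m}$. In that case $\|h_T\|_2\ge\sqrt m$ and $\|h_{T^c}\|_1\le q-m$.

For the first bound take $m=\lceil C^2q^2/s\rceil$. Then $m\le3C^2\lambda^2/s\le C\lambda\le\min(s,q)$, and \eqref{nsp2} fails. For the second take $m=\lceil q/2\rceil\le\lambda$. Then $\|h_T\|_1\ge\|h_{T^c}\|_1$, so the restriction of $h$ to $T$ is not the unique solution of \eqref{bp}.

For the other two parts we use a packing argument in the style of \cite{FPRU}. It shows that every matrix with $n$ rows satisfies
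\begin{equation}\label{pack}
1-\bad_1(X,s)\le9^n(4s/p)^{s/2}.
\end{equation}
Give the range of $X$ the norm $y\mapsto\min\{\|b\|_1:Xb=y\}$. Suppose that $T$ satisfies \eqref{nsp1}, that $|T'|=s$, and that $d=|T\setminus T'|\ge s/2$. If $Xb=X(\mathbf 1_T-\mathbf 1_{T'})$, then \eqref{nsp1} gives $d-\|b_T\|_1\le\frac12(d+\|b_{T^c}\|_1)$, so $\|b\|_1\ge s/4$. Now take a maximal family of supports satisfying \eqref{nsp1} whose pairwise intersections have size at most $s/2$. The points $X\mathbf 1_T$ are $s/4$-separated in a ball of radius $s$, so by volume there are at most $9^n$ of them. Every support satisfying \eqref{nsp1} shares more than $s/2$ indices with a member of the family. For a given member, the proportion of such supports is at most $2^s(s/p)^{s/2}$. This proves \eqref{pack}.

(ii) Choose a prime $q\in[8\lambda,16\lambda]$ and use DeVore's matrix \cite{DeVore}. Its columns are the normalized indicators of the graphs of the polynomials of degree at most $8$ over $\mathbb F_q$. It has $n=q^2$, $p=q^9$ and coherence at most $8/q$. For $s=\lceil2n/\log q\rceil$, the right side of \eqref{pack} is at most $9^nq^{-3s}\le e^{-n}$. Larger values of $s$ follow by monotonicity.

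(iii) By Hoeffding's inequality and a union bound, there are $p$ normalized sign vectors of coherence at most $\mu$ in dimension $n=\lceil4\lambda^2\log p\rceil$. For $s=\lceil50\lambda^2\rceil$ we have $4s\le\sqrt p$, so the right side of \eqref{pack} is at most $p^{11\lambda^2-s/4}\le p^{-\lambda^2}$. We again conclude by monotonicity.
\end{proof}

\section{Conclusion}
For matrices with at least $\mu^{-8}$ columns, we have found the order of the exponent in the worst-case proportion of exceptional supports, for both forms of the Null Space Property. The admissible sparsity depends on the coherence only. Among ranges that do not involve $p$, the one in Theorem \ref{main}(ii) is optimal up to a constant.

Two gaps remain. For $C=\frac12$, the range in Theorem \ref{main}(i) is smaller than the obstruction in Theorem \ref{sharp}(ii) by a factor of order $\log\log(1/\mu)$, and we do not know whether this factor is needed. Also, when $p$ is prescribed and very large, Theorem \ref{sharp}(iii) leaves a factor $\log(1/\mu)$ in the range of $s$. Theorem \ref{main}(ii) and \eqref{pack} together imply \eqref{alon} for $p\ge\mu^{-8}$ and small $\mu$. A range of larger order would therefore improve Alon's bound for Gram matrices.

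\appendix

\section{Technical lemm\ae}

\subsection{Moments of scalar products}

\subsubsection{Background}
We use the transportation lemma for subgaussian variables \cite[Theorem 2.1 and Lemma 4.18]{BLM}. If $Y$ is centred under $P$ and $\|Y\|_{L^r(P)}\le\sigma\sqrt r$ for $r=2,4,8,\dots$, then for every probability $Q$,
\begin{equation}\label{transport}
|\E_QY|\le K_0\,\sigma\sqrt{D(Q\|P)},
\end{equation}
where $K_0$ is absolute.

Next, let $\xi,\zeta$ be independent random vectors with independent copies $\xi',\zeta'$, and let $k$ be even. Then
\begin{equation}\label{tensor}
\|\overline W(\xi,\zeta)\|_{L^k}^2\le\|\overline W(\xi,\xi')\|_{L^k}\,\|\overline W(\zeta,\zeta')\|_{L^k}.
\end{equation}
This is Cauchy--Schwarz applied to $\E\langle X\xi,X\zeta\rangle^k=\langle\E(X\xi)^{\otimes k},\E(X\zeta)^{\otimes k}\rangle$.

\subsubsection{Regular measures}
We call a probability $\rho$ on $[p]$ \emph{$\kappa$-regular} if
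\[
\kappa\,W[\rho'-\rho]\le D(\rho'\|\rho)\qquad\text{for every probability }\rho' .
\]
The next lemma is in the spirit of the entropy-efficient decompositions of Austin \cite{Austin} and Eldan \cite{Eldan}. Regularity plays a role similar to that of spreadness in \cite{KM}.

\begin{lemm}\label{decomp}
Let $\kappa>0$. Every probability $\nu$ on $[p]$ is a finite mixture $\sum_zw_z\nu_z$ of $\kappa$-regular probabilities such that
\[
\nu_z\le e^{8\kappa}\nu\qquad\text{and}\qquad\sum_zw_zD(\nu_z\|\nu)\le\kappa\sum_zw_zW[\nu_z-\nu].
\]
\end{lemm}

\begin{proof}
Consider the continuous function $F(\rho)=\kappa W[\rho-\nu]-D(\rho\|\nu)$ on the simplex of probabilities carried by the support of $\nu$. By compactness and Carath\'eodory's theorem, its concave envelope at $\nu$ equals $\sum_zw_zF(\nu_z)$ for some finite mixture $\nu=\sum_zw_z\nu_z$ with positive weights. This value is at least $F(\nu)=0$, which is the entropy bound.

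Since $\nu$ is in the relative interior of the simplex, some affine function $\psi\ge F$ agrees with the envelope at $\nu$. Each $\nu_z$ then maximizes $F-\psi$. Since $t\log t$ has slope $-\infty$ at $0$, each $\nu_z$ is in the relative interior, and the derivative of $F-\psi$ along the simplex vanishes there. Expanding around $\nu_z$ therefore gives
\[
0\ge(F-\psi)(\rho')-(F-\psi)(\nu_z)=\kappa W[\rho'-\nu_z]-D(\rho'\|\nu_z).
\]
Outside the simplex the relative entropy is infinite, so $\nu_z$ is $\kappa$-regular.

The first-order conditions also show that $\log(\nu_z/\nu_{z'})$ differs from the vector $2\kappa W\cdot(\nu_z-\nu_{z'})$ by a constant on the support of $\nu$. Its oscillation is thus at most $8\kappa$, and it is nonpositive somewhere. Hence $\nu_z\le e^{8\kappa}\nu_{z'}$, and we average over $z'$.
\end{proof}

\subsubsection{The moment inequality}

\begin{prop}\label{core}
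There is an absolute constant $R\ge2$ with the following property. Let $2\le r\le k\le\kappa$ be powers of two, and let $\rho$ be $\kappa$-regular with $\|\rho\|_\infty\le\lambda^{-6\kappa}$. Let $x$ have law $\rho$, and let $\zeta$ be an independent random vector with $\|\zeta\|_1\le1$. Put $Y=W(\delta_x-\rho,\zeta)$. If $M\ge\max(1,\|\overline W(\zeta,\zeta')\|_{L^k})$, then
\begin{equation}\label{coreeq}
\|Y\|_{L^r}\le R\sqrt M\,\Big(\frac k\kappa\Big)^{1/4}\sqrt{\frac rk}.
\end{equation}
\end{prop}

Since $|Y|\le2\le R$, the case $k=\kappa$ implies
\begin{equation}\label{allr}
\|Y\|_{L^r}\le R\sqrt{Mr/\kappa}\qquad\text{for all }r=2,4,8,\dots
\end{equation}
For $\kappa=1$, inequality \eqref{allr} holds trivially with any $M\ge1$.

\begin{proof}
We argue by induction on $\kappa\ge2$, assuming \eqref{allr} for $\kappa/2$. We shall obtain \eqref{coreeq} with $K\sqrt R$ in place of $R$, where $K$ does not depend on $R$. The choice $R=\max(2,K^2)$ then closes the induction.

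\smallskip
\emph{Step 1: one dependent pair.} Let $(x,y)$ be any random pair with marginals $\nu,\nu'\le e^\kappa\rho$. Put $d=D(\nu\|\rho)$, $d'=D(\nu'\|\rho)$ and $\cI=\cI(x;y)$. We claim that
\begin{equation}\label{pair}
|\E\,W(\delta_x-\rho,\delta_y-\rho)|\le2K_0R\sqrt{\cI/\kappa}+\frac{d+d'+\cI+1}\kappa .
\end{equation}

Decompose $\nu$ by Lemma \ref{decomp} with parameter $\kappa/2$. Given $(x,y)$, draw a label $z$ with probability $w_z\nu_z(x)/\nu(x)\le e^{4\kappa}w_z$. Given $z$, the law of $x$ is $\nu_z$, and the law $\nu'_z$ of $y$ is at most $e^{4\kappa}\nu'$. So all the measures $\rho,\nu,\nu_z,\nu'_z$ have atoms at most $e^{5\kappa}\lambda^{-6\kappa}\le\varepsilon:=\lambda^{-3\kappa}$. Since $z$ and $y$ are independent given $x$, we have $\cI=\cI(z;y)+\cI(x;y\,|\,z)$. Write
\[
W(\delta_x-\rho,\delta_y-\rho)=W(\delta_x-\nu_z,\delta_y)-W(\delta_x-\nu_z,\rho)+W(\nu_z-\rho,\delta_y-\rho).
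\]
The middle term has mean zero.

Under $\nu_z\otimes\nu'_z$, the first term is centred. The induction hypothesis applies to it with $M=2$, because $\varepsilon=\lambda^{-6(\kappa/2)}$ and $1+\lambda\varepsilon^{2/\kappa}\le2$. Its $L^r$ norms are thus at most $2R\sqrt{r/\kappa}$. We apply \eqref{transport} conditionally on $z$, and then Jensen's inequality. This bounds the mean of the first term, in absolute value, by $2K_0R\sqrt{\cI/\kappa}$.

The third term has mean $\sum_zw_zW(\nu_z-\rho,\nu'_z-\rho)$. Put
\[
\mathcal E=\sum_zw_zW[\nu_z-\rho],\qquad\mathcal E'=\sum_zw_zW[\nu'_z-\rho].
\]
The regularity of $\rho$ gives $\kappa\mathcal E'\le d'+\cI(z;y)\le d'+\cI$. Together with Lemma \ref{decomp}, it also gives
\[
\kappa\mathcal E\le d+\sum_zw_zD(\nu_z\|\nu)\le d+\frac\kappa2\big(\mathcal E-W[\nu-\rho]\big)\le d+\frac\kappa2\,\mathcal E+\kappa\lambda\varepsilon ,
\]
where we used $\|\nu-\rho\|_2^2\le2\varepsilon$. Thus $\mathcal E\le2d/\kappa+2\lambda\varepsilon$. The vectors $(\nu_z-\rho)\pm(\nu'_z-\rho)$ have squared $\ell_2$ norm at most $8\varepsilon$, so $W[\cdot]\ge-8\lambda\varepsilon$ on both. It follows that
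\[
\Big|\sum_zw_zW(\nu_z-\rho,\nu'_z-\rho)\Big|\le\frac{\mathcal E+\mathcal E'}2+4\lambda\varepsilon\le\frac{d+d'+\cI}\kappa+5\lambda\varepsilon .
\]
Since $5\lambda\varepsilon\le1/\kappa$, this proves \eqref{pair}.

\smallskip
\emph{Step 2: two independent sums.} Put $a=k/r\le k/2$ and $\theta=k/\kappa\le1$. Let $x_1,\dots,x_a$, $y_1,\dots,y_a$ be independent with law $\rho$, and set
\[
\xi=\sum_i(\delta_{x_i}-\rho),\qquad\xi'=\sum_j(\delta_{y_j}-\rho),\qquad U=W(\xi,\xi').
\]
For $|t|\le\kappa/(4a)$, let $Q$ be the probability proportional to $e^{tU}\rho^{\otimes2a}$, and put $D=D(Q\|\rho^{\otimes2a})$. Changing one variable changes $U$ by at most $4a$. Hence, under $Q$, the law of one variable given any set of the others is at most $e^\kappa\rho$.

We may therefore apply \eqref{pair} under $Q$ to the pair $(x_i,y_j)$ conditioned on $(x_{<i},y_{<j})$. This is the pinning device of \cite{Mon,RT}. Let $d_{ij},d'_{ij},\cI_{ij}$ be the resulting quantities, averaged over the conditioning. The chain rule gives
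\[
\sum_{i,j}\cI_{ij}=\cI(x_1,\dots,x_a;y_1,\dots,y_a)\le D,
\]
as well as $\sum_id_{ij}\le D$ for each $j$ and $\sum_jd'_{ij}\le D$ for each $i$. Summing \eqref{pair} and using Cauchy--Schwarz, we obtain
\[
|\E_QU|\le2K_0Ra\sqrt{D/\kappa}+\frac{3aD+a^2}\kappa\le K_1Ra\sqrt\theta\,\Big(1+\frac Dk\Big),\qquad K_1=K_0+4 .
\]
Take $t=\pm k/(K_1Ra\sqrt\theta)$, which is allowed because $k/\sqrt\theta\le\kappa$. Then
\[
\log\E e^{tU}=t\,\E_QU-D\le k .
\]
Since $v^k\le(k/e)^ke^v$ for $v\ge0$, we get $\E|tU|^k\le2k^k$. Thus
\begin{equation}\label{Ubound}
\|U\|_{L^k}\le2K_1Ra\sqrt\theta .
\end{equation}

\smallskip
\emph{Step 3: back to a single column.} We first compare $W$ with $\overline W$. Each coordinate of $\xi$ is $N-\E N$ for a binomial variable $N$ satisfying
\[
\E N^k\le\sum_{m\ge1}m^k(a\lambda^{-6\kappa})^m\le\sum_{m\ge1}(2^ka\lambda^{-6\kappa})^m\le4^k\lambda^{-6\kappa}.
\]
So each coordinate has $L^k$ norm at most $8\lambda^{-6/\theta}\le\theta/\lambda$. We have $\|\zeta\|_1\le1$ and $\|\xi'\|_1\le2a$, and we take $\zeta$ independent of $\xi$. Minkowski's inequality gives
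\[
\|\lambda\langle\xi,\zeta\rangle\|_{L^k}\le\theta,\qquad\|\lambda\langle\xi,\xi'\rangle\|_{L^k}\le2a\theta .
\]
With \eqref{tensor} and \eqref{Ubound}, this yields
\begin{equation}\label{upper}
\|W(\xi,\zeta)\|_{L^k}\le\theta+\sqrt{M(\|U\|_{L^k}+2a\theta)}\le K\sqrt{MRa}\ \theta^{1/4}.
\end{equation}

Given $\zeta$, the variables $Y_i=W(\delta_{x_i}-\rho,\zeta)$ are independent and centred. Let $\epsilon_i$ be independent random signs. We symmetrize and expand the $k$-th power. All the expectations that remain are nonnegative, and we keep the one in which every exponent equals $r$:
\[
2^k\,\E\,W(\xi,\zeta)^k\ge\E\Big(\sum_i\epsilon_iY_i\Big)^k\ge\frac{k!}{(r!)^a}\,\E\big[\E(Y^r\,|\,\zeta)^a\big]\ge\Big(\frac ae\Big)^k\|Y\|_{L^r}^k .
\]
The last step uses Jensen's inequality, $k!\ge(k/e)^k$ and $r!\le r^r$. Comparing with \eqref{upper} gives $\|Y\|_{L^r}\le K\sqrt{MR}\,\theta^{1/4}a^{-1/2}$, as announced.
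\end{proof}

\subsection{A potential on the kernel}
From now on $p\ge\lambda^8$, and we put $\eta=p^{-1/4}$.

\subsubsection{Construction}
Let $\kappa$ be the largest of $1,2,4,\dots$ with $\lambda^{24\kappa}\le p$, and let $\kappa=1$ if there is none. In all cases $\log p\le48\kappa\log\lambda$. Let $l^*$ be the least integer $l\ge0$ with $2^l\ge\min(\kappa,\lambda)$, and put $k_l=2^{-l}\kappa$. Then $k_l\ge2$ for $l<l^*$. Moreover, either $k_{l^*}=1$ or $k_{l^*}\le\kappa/\lambda$.

With $A=128e^4R^2$, define
\[
V_l=\frac A{k_l}\Big(2^{-l/4}+\frac\tau{l+1}\Big),\quad H_l=k_l\Big(1+\frac l{24}\Big)\quad(l<l^*),\qquad V_{l^*}=\frac{2A}{k_{l^*}},\quad H_{l^*}=\infty .
\]
The sequence $V_l$ is nondecreasing. Since $l^*\le1+\log_2\lambda$, we have
\begin{equation}\label{weights}
H_l\ge2,\qquad V_lH_l\ge\tau,\qquad\sum_{l\le l^*}k_lV_l\le K .
\end{equation}
The \emph{level} of a number $t>0$ is the least $l<l^*$ with $t\le\lambda^{-k_l}$, or $l^*$ if there is none. We write $V(t)$ and $H(t)$ for the values at that level. The function $V$ is nondecreasing.

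Set $\delta_{p+j}=-\delta_j$ for $j\in[p]$, and put $h(u)=\sum_{j\le2p}u_j\delta_j$. Consider the compact convex set
\[
\cU=\Big\{u\in\R^{2p}:\ u_j\ge\frac1{4p}\text{ for all }j,\ \ \sum_ju_j=1,\ \ Xh(u)=0\Big\}.
\]
Every kernel vector of $\ell_1$ norm $\frac12$ equals $h(u)$ for some $u\in\cU$. Define
\[
\Omega(u)=\sum_j\omega(u_j),\qquad\omega(t)=\int_{1/(4p)}^t(t-v)\,\frac{V(2v)}v\,dv .
\]
This function is $C^1$ and strictly convex. For the measure $dv/v$, the interval $[1/(2p),2]$ has length at most $49k_0\log\lambda$, and its part of level $l\ge1$ has length at most $3k_l\log\lambda$. So, by \eqref{weights},
\begin{equation}\label{range}
0\le\Omega(u)\le\int_{1/(2p)}^2\frac{V(v)}v\,dv\le K\log\lambda\qquad(u\in\cU).
\end{equation}

\subsubsection{Most columns have small scalar products}

\begin{lemm}\label{most}
Fix $u\in\cU$. For all but at most $\sqrt p$ indices $x\in[p]$, there is a probability $\rho$ with $\|\rho\|_\infty\le\eta$ such that the numbers $Z_j=W(\delta_x-\rho,\delta_j)^2/V(u_j)$ satisfy
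\begin{equation}\label{expmom}
\sum_{j\le2p}u_jZ_j\exp\big(\min(Z_j/2,H(u_j))\big)\le5 .
\end{equation}
\end{lemm}

\begin{proof}
If $\kappa=1$, then $Z_j\le2/A$, and the uniform measure works for every $x$. Let $\kappa\ge2$ and suppose that more than $\sqrt p$ indices fail. Apply Lemma \ref{decomp} to the uniform measure on these indices, and let $\rho$ be any component. It is $\kappa$-regular, it is carried by the failing indices, and
\[
\|\rho\|_\infty\le e^{8\kappa}p^{-1/2}\le\eta\le\lambda^{-6\kappa}.
\]
We reach a contradiction by showing that the left side of \eqref{expmom} has mean at most $5$ when $x$ has law $\rho$.

Fix a level $l$. Draw $j$ from $u$, independently of $x$. Put $\zeta=\delta_j$ if $u_j$ has level $l$, and $\zeta=0$ otherwise. With $Z=W(\delta_x-\rho,\zeta)^2/V_l$, level $l$ contributes $\E[Ze^{\min(Z/2,H_l)}]$ to the mean. We shall use that $Ze^{Z/2}\le e^Z-1$.

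Suppose that $l<l^*$. Then $|\overline W(\zeta,\zeta')|\le1$, except on an event of probability at most $2\lambda^{-k_l}$ where it equals $\lambda$. So Proposition \ref{core} applies with $k=k_l$ and $M=2$. Put $m=k_l/2$ and $\gamma=e^{-4}2^{-l/4}$. For each integer $1\le r\le m$, rounding $2r$ up to a power of two gives
\[
\|Z\|_{L^r}\le\frac{8R^2\,2^{-l/2}\,r}{k_lV_l}\le\frac{\gamma r}{16}.
\]
It follows that $\E[Z^r\mathbf 1_{Z\le m/8}]\le\gamma(r/8)^r$ for every integer $r\ge1$; for $r>m$ we use the $m$-th moment and the truncation. Summing the exponential series gives $\E[(e^Z-1)\mathbf 1_{Z\le m/8}]\le\gamma$. Also $e^{H_l}\le\gamma^{-m/2}$, so
\[
e^{H_l}\,\E[Z\mathbf 1_{Z>m/8}]\le\gamma^{-m/2}\,\frac m8\,\E\Big(\frac{8Z}m\Big)^m\le\gamma^{-m/2}\,\frac m8\Big(\frac\gamma2\Big)^m\le\sqrt\gamma .
\]
The levels $l<l^*$ therefore contribute at most $\sum_{l\ge0}2e^{-2}2^{-l/8}\le4$ in total.

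For $l=l^*$ we have $\|Z\|_{L^r}\le r/8$ for all integers $r\ge1$. If $k_{l^*}=1$, this holds because $Z\le2/A$. Otherwise $k_{l^*}\le\kappa/\lambda$, and it follows from \eqref{allr} with $M=\lambda$. Hence this level contributes at most $\E(e^Z-1)\le\sum_{r\ge1}(e/8)^r\le1$.
\end{proof}

\subsubsection{Imposing one large entry}
The next proof is a form of the weighted Pinsker inequality of Bolley and Villani \cite{BV}, adapted to $\Omega$.

\begin{lemm}\label{one}
For every $u\in\cU$ there is a set $\cB(u)\subset[p]$ with $|\cB(u)|\le2\sqrt p$ and the following property. If $x\notin\cB(u)$, $u'\in\cU$ and $\Delta=\Omega(u')-\Omega(u)-\langle\nabla\Omega(u),u'-u\rangle$, then
\[
\lambda\big(|h(u')_x|-3\eta\big)\le6\sqrt\Delta+16\Delta/\tau .
\]
\end{lemm}

\begin{proof}
Let $\cB(u)$ consist of the exceptions in Lemma \ref{most}, together with the at most $p^{1/4}$ indices where $|h(u)_x|>\eta$. Fix $x\notin\cB(u)$, and take $\rho$ and $Z_j$ from that lemma. Put $E_j=W(\delta_x-\rho,\delta_j)\in[-2,2]$ and $d_j=u'_j-u_j$. By \eqref{ker},
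\begin{equation}\label{usekernel}
\Big|\sum_jd_jE_j\Big|=\lambda\,\big|\langle\delta_x-\rho,\,h(u')-h(u)\rangle\big|\ge\lambda\big(|h(u')_x|-3\eta\big).
\end{equation}

We have $\Delta=\sum_j\Delta_j$, where $\Delta_j=\int_{u_j}^{u'_j}(u'_j-v)V(2v)\,dv/v$. Put
\[
q_j=\frac{u_j+u'_j}{2u_j}\ge\frac12,\qquad L_j=1+\max(0,\log q_j),
\]
so that $u_j+u'_j\le u_je^{L_j}$. Keep only the half of the interval of integration next to $u_j$, where $2v\ge u_j$. This gives
\begin{equation}\label{breg}
\Delta_j\ge\frac12V(u_j)\,d_j\log q_j\ge\frac14V(u_j)\,L_j\,\frac{d_j^2}{u_j+u'_j}.
\end{equation}
The second inequality uses $d_j/(u_j+u'_j)=(q_j-1)/q_j$. It also uses that $q\log q/(q-1)$ is at least $\frac12$ for $\frac12\le q<1$, and at least $\max(1,\log q)$ for $q>1$.

First consider the indices with $L_j>H(u_j)$. For these, $q_j\ge e$, so $d_j\ge\frac12(u_j+u'_j)$. By \eqref{breg} and \eqref{weights}, $\Delta_j\ge\tau d_j/8$. These indices contribute at most $16\Delta/\tau$ to $\sum_j|d_jE_j|$.

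For the remaining indices, Cauchy--Schwarz and \eqref{breg} give
\[
\sum|d_jE_j|\le2\sqrt\Delta\,\Big(\sum(u_j+u'_j)\frac{Z_j}{L_j}\Big)^{1/2}.
\]
The terms with $Z_j\le2L_j$ add up to at most $4$. For the others, $1\le L_j\le\min(Z_j/2,H(u_j))$, so they add up to at most $5$ by \eqref{expmom}. The last display is thus at most $6\sqrt\Delta$, and we conclude with \eqref{usekernel}.
\end{proof}

\subsubsection{Imposing large entries successively}
The following argument is a sample compression scheme in the sense of \cite{LW}. The use of one potential for all amplitudes, processed in decreasing order, appears in the work of Burstein, Iosevich and Krause on restricted isometries \cite{BIK}. Their potential is a relative entropy, whose range grows logarithmically with the number of columns. Here \eqref{range} takes its place.

\begin{lemm}\label{succ}
Let $s\le p^{1/4}$ and $\alpha\ge0$, and let $T$ be a uniformly random subset of size $s$. Put $\varphi(t)=\min(t^2,\tau|t|)$. With probability at least $1-p^{-\alpha}$, for every nonzero $h\in\Ker(X)$ there is a set $S\subset T$ with
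\[
|S|\le8\alpha\qquad\text{and}\qquad\sum_{x\in T\setminus S}\varphi\Big(\frac{\lambda h_x}{\|h\|_1}\Big)\le K\log\lambda .
\]
\end{lemm}

\begin{proof}
Consider sequences $(x_1,v_1),\dots,(x_N,v_N)$ of distinct indices $x_i\in[p]$ with labels $v_i\in\eta\mathbb Z\cap[-1,1]$. For $0\le i\le N$, put
\[
\cU_i=\{u\in\cU:\ v_m\,h(u)_{x_m}\ge v_m^2\text{ for all }m\le i\}.
\]
When $\cU_i$ is nonempty, let $u^i$ be the unique minimizer of $\Omega$ on it. A zero label imposes no constraint. We call the sequence a \emph{record} if $\cU_N$ is nonempty and $x_i\in\cB(u^{i-1})$ whenever $v_i=0$. This notion does not depend on $T$, and every initial segment of a record is a record.

\smallskip
\emph{Counting records.} Consider records with $N_1$ nonzero labels and $N_0$ zero labels. Choosing the positions of the zeros and then the terms in order, we see that there are at most $2^{N_0+N_1}(2p^{5/4})^{N_1}(2p^{1/2})^{N_0}$ of them. Each has all its indices in $T$ with probability at most $(s/p)^{N_0+N_1}$. Since $s\le p^{1/4}$ and $p^{1/8}\ge16$, the expected number of such records inside $T$ is at most
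\[
(4p^{1/2})^{N_1}(4p^{-1/4})^{N_0}\le4^{-N_0-N_1}\,p^{(5N_1-N_0)/8}.
\]
The sum over all pairs with $N_0>5N_1+8\alpha$ is at most $p^{-\alpha}$. So, with probability at least $1-p^{-\alpha}$, every record inside $T$ satisfies
\begin{equation}\label{prefix}
N\le6N_1+\lfloor8\alpha\rfloor .
\end{equation}
We assume this from now on.

\smallskip
\emph{The record of a kernel vector.} Normalize $h$ so that $\|h\|_1=\frac12$, and write $h=h(u^*)$ with $u^*\in\cU$. The indices with $|h_x|<8\eta$ contribute at most $16\lambda^2\eta\le16$ to $\sum_x\varphi(2\lambda h_x)$. List the other indices of $T$ as $x_1,\dots,x_N$, in nonincreasing order of $|h_x|$, and label them successively. If $x_i\in\cB(u^{i-1})$, put $v_i=0$. Otherwise let $v_i$ be $h_{x_i}$ rounded towards zero to a multiple of $\eta$, which is nonzero. The point $u^*$ belongs to every $\cU_i$, so this defines a record.

Since $u^{i-1}$ minimizes $\Omega$ on a convex set containing $u^i$, we have $\langle\nabla\Omega(u^{i-1}),u^i-u^{i-1}\rangle\ge0$. The quantity $\Delta$ of Lemma \ref{one} for this pair is therefore at most $G_i:=\Omega(u^i)-\Omega(u^{i-1})$. If $v_i\ne0$, then $|h(u^i)_{x_i}|\ge|h_{x_i}|-\eta$, and that lemma gives
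\[
\tfrac12\lambda|h_{x_i}|\le\lambda(|h_{x_i}|-4\eta)\le6\sqrt{G_i}+16G_i/\tau .
\]
Hence $\varphi(2\lambda h_{x_i})\le KG_i$. The $G_i$ are nonnegative and telescope, so \eqref{range} yields
\[
\sum_{i:\,v_i\ne0}\varphi(2\lambda h_{x_i})\le K\log\lambda .
\]

Finally, let $S=\{x_i:i\le\lfloor8\alpha\rfloor\}$. By \eqref{prefix}, in every initial segment the number of indices outside $S$ is at most six times the number of nonzero labels. The weights $\varphi(2\lambda h_{x_i})$ are nonnegative and nonincreasing in $i$, so summation by parts gives
\[
\sum_{i:\,x_i\notin S}\varphi(2\lambda h_{x_i})\le6\sum_{i:\,v_i\ne0}\varphi(2\lambda h_{x_i})\le K\log\lambda .\qedhere
\]
\end{proof}

\end{document}
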